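# On Optimal Stopping Rules Which Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $y_1,y_2,\dots$ be independent observations with finitely many possible values, whose common distribution is one of a given finite list. We have an a priori distribution on the list, we pay one unit for each observation, and on stopping we collect a bounded reward. Suppose that every number in this description is rational. An optimal stopping rule is known to exist [1, 2, 3]. Is there a computer program which carries one out?

Chow and Robbins [1] obtain the minimal optimal rule $s$ as the limit of rules $s_N$ found by backward induction. They identify the limit for sampling with recall from a known distribution, and for the test of two simple hypotheses. Larger problems have usually been treated numerically or asymptotically, as in [4]. We shall show that they have no general exact solution. Each of the following problems has an instance, with finite rational data, in which *no optimal rule, randomized or not, is computable*:

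1. sampling with recall from an unknown distribution (Theorem 3);
2. the test of two finite composite hypotheses, with a constant loss for error (Theorem 4a);
3. the choice among finitely many simple hypotheses, with a constant loss for error (Theorem 4b);
4. the decision problem with twelve parameter values and a finite table of losses (Theorem 4c);
5. the discounted two-armed bandit with one arm known (Theorem 5).

In 1 and 2 every outcome has positive probability under every parameter value; in the others some probabilities vanish. If in 1–4 the a priori distribution is taken as input, it is undecidable whether $s$ takes any observation, and undecidable whether $s$ is bounded (cf. [5]). In 5 it is undecidable whether the Gittins index [6] is positive.

These statements concern exact optimality. The value can be computed to any accuracy, and $s_N$ is nearly optimal for large $N$. Our examples are finely adjusted. They have many outcomes and, except in 4, many parameter values. For the test of two simple hypotheses $s$ is always computable. We do not settle the cases of three to eleven parameter values, or of two-valued observations.

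The closest earlier work is the undecidability of partially observed Markov decision problems [7], and of threshold problems for probabilistic automata with commuting matrices [8]. There a hidden state changes in response to the actions or input letters. Here it never changes, and the only action is to stop. Other questions of computability and complexity in testing are studied in [9, 10]. We borrow three devices: register machines [11], the storage of a machine's control state in additional coordinates [12], and the use of inseparable sets to exclude all optimal strategies at once, as was done for repeated games in [13].

## 2. The optimal rules

Let $Y$ and $\Theta$ be finite sets, let $p_\theta$ be a distribution on $Y$ for each $\theta\in\Theta$, and let $\pi$ be a distribution on $\Theta$, all with rational values. A *history* is a finite word $h$ over $Y$, of length $|h|$. We write $p_\theta(h)$ for the product of $p_\theta$ over its letters, and $P(h)=\sum_\theta\pi_\theta p_\theta(h)$. Let $r(h)$ be rational, computable from $h$, and confined to an interval of length $L$. The payoff is

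$$x_n=r(y_1\dots y_n)-n,\qquad n=0,1,\dots. \tag{1}$$

We call this a *finite problem*, and put $g(h)=P(h)r(h)$. If there are finitely many terminal decisions $d$, with rational losses $\ell(\theta,d)\ge0$, then

$$g(h)=-\min_d\sum_\theta\pi_\theta p_\theta(h)\ell(\theta,d). \tag{2}$$

A *rule* assigns to each $h$ the probability $\psi(h)$ of stopping there, given that it has not stopped before. It is *optimal* if its sample size $t$ is finite with probability one and maximizes $E(x_t)$. It is *computable* if an algorithm approximates $\psi(h)$ to any prescribed accuracy. A set is *recursively enumerable* (r.e.) if an algorithm lists its members. A set *separates* a pair of sets if it contains the first and is disjoint from the second.

Backward induction gives the rational numbers

$$v^0=g,\qquad v^{N+1}(h)=\max\Big[g(h),\ \sum_yv^N(hy)-P(h)\Big], \tag{3}$$

which increase to a limit $v(h)$. Suppose $P(h)>0$. By [1, Theorem 2′], $v(h)/P(h)$ is the maximum conditional expectation, given $h$, of the final reward less the cost of further observations. Define

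$$A(h)=\sum_yv(hy)-P(h)-g(h),\qquad f(h)=\sum_yg(hy)-P(h)-g(h). \tag{4}$$

Thus $A$ measures the advantage of continuing, and $f$ that of taking exactly one more observation. Since $v=g+A^+$,

$$A(h)=f(h)+\sum_yA^+(hy),\qquad A^+(h)\le LP(h). \tag{5}$$

Since $v(hy)\le P(hy)\sup r$, we also have

$$r(h)\ge\sup r-1\ \Rightarrow\ A(h)\le0. \tag{6}$$

In the case (2) this applies whenever the a posteriori expected loss is at most 1.

The rule $s$ stops at the first history with $A\le0$. The rule $s_N$ stops at the first $h$ with $v^{N-|h|}(h)=g(h)$.

**Lemma 1.** *A rule is optimal if and only if, at every history which it reaches with positive probability,*

$$A(h)>0\Rightarrow\psi(h)=0,\qquad A(h)<0\Rightarrow\psi(h)=1. \tag{7}$$

*Proof.* For every $h$,

$$v(h)=\psi(h)\big[g(h)+A^+(h)\big]+(1-\psi(h))\Big[\sum_yv(hy)-P(h)+A^-(h)\Big].$$

Let $R(h)$ be the product of $1-\psi$ over the proper prefixes of $h$. Multiplying by $R(h)$ and summing over $|h|<N$, we obtain

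$$v(\emptyset)=E[r(y_1\dots y_t);\,t<N]-E\min(t,N)+\sum_{|h|=N}Rv+\sum_{|h|<N}R\big[\psi A^++(1-\psi)A^-\big]. \tag{8}$$

The third term is $O(P(t\ge N))$. If $t$ is finite, it follows that $v(\emptyset)-E(x_t)$ is the limit of the last sum. This limit is non-negative, and vanishes precisely when (7) holds. Finally, if (7) holds then $E\min(t,N)$ is bounded by (8), so that $t$ is finite.

**Lemma 2.** *We have $0\le v(h)-v^N(h)\le L^2P(h)/(N+1)$. Hence $v(h)$ and $A(h)$ can be computed to any accuracy, and the sets $\{A>0\}$ and $\{A<0\}$ are r.e.*

*Proof.* Given $h$, let $t$ be the number of further observations taken by an optimal rule. Comparison with stopping at once gives $E(t)\le L$, so that $P(t>N)\le L/(N+1)$. Truncation at $N$ loses at most $L$ on this event and nothing elsewhere.

**Corollary.** *For the test of two simple hypotheses with finite rational data, $s$ is computable.*

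*Proof.* By [1, Section 6], either $s=0$, or $A(h)/P(h)$ is a function of the a posteriori probability having at most two zeros. The a posteriori probability is rational. Those zeros which are rational may be written into the program, and at any other history Lemma 2 determines the sign of $A$ in finitely many steps.

By Lemma 1, an optimal rule must separate two r.e. sets of histories. We shall arrange that this is impossible for a program.

## 3. The functions $F$ and $W$

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions, and put

$$S_+=\{i:\varphi_i(i)=1\},\qquad S_-=\{i:\varphi_i(i)=0\}.$$

We use two standard facts [14]. First, no decidable set separates $(S_+,S_-)$. Second, for any two disjoint r.e. sets there is a computable map which sends the first into $S_+$, the second into $S_-$, and all other integers outside $S_+\cup S_-$. In particular, $S_+$ and $S_+\cup S_-$ are complete r.e. sets.

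By Minsky's theorem [11, Chapter 14] there is a program with two registers $c_1,c_2$ which, started from $c_1=2^i$, $c_2=0$, accepts if $i\in S_+$, rejects if $i\in S_-$, and otherwise runs forever. Its instructions are of the following kinds:

- add 1 to $c_k$ and go to $l'$;
- subtract 1 from $c_k$ and go to $l'$;
- go to $l'$ if $c_k=0$, and to $l''$ otherwise (a *test*);
- accept, or reject.

The registers never become negative, and we may assume that no instruction passes control directly to itself.

We form a directed graph with a node for each instruction. An addition or subtraction has one outgoing edge, which performs that operation. The halting instructions have none. For each test $l$ we introduce eight *auxiliary* nodes and two routes,

$$\begin{aligned}
&l\to q_1\,[c_0=c_k]\to q_2\to l',\\
&l\to q_3\rightleftarrows q_4\to q_5\,[c_0=c_k]\to q_6\rightleftarrows q_7\to q_8\,[c_0=0]\to l''.
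\end{aligned} \tag{9}$$

Here $c_0$ is a new register. The edge $q_3\to q_4$ adds 1 to it, the edge $q_6\to q_7$ subtracts 1, and the other edges of (9) change no register. The equations in brackets are *guards*. A path is *legal* if the guard holds whenever a guarded node is entered.

Finally we add three nodes, with edges $o_1\rightleftarrows o_2$, $o_1\to o_3$, and an edge from $o_3$ to the first instruction. Of these edges only $o_1\to o_2$ changes a register; it adds 1 to $c_1$.

Let $\mathcal E$ be the set of edges. We regard it as an alphabet, and call a word a *walk* if it is a path from $o_1$, legal or not. Let $h_i$ be the walk which goes $2^i$ times round $o_1o_2o_1$ and then to $o_3$. Let $h_i'$ be $h_i$ followed by the edge out of $o_3$.

Number the nodes $1,2,\dots$. A *position* is a vector $z=(\tau,c_0,c_1,c_2)\in\mathbb Z^4$. It is *at the node* $q$ if $\tau=2^q$. To an edge $a$ from $q$ to $q'$ we assign the displacement $\Delta_a$ which adds $2^{q'}-2^q$ to $\tau$ and performs the operation of $a$ on the registers. For *any* word $h$ over $\mathcal E$, let $z(h)$ be obtained by adding the displacements of its letters to the position at $o_1$ with zero registers. Like a likelihood, $z(h)$ depends only on how often each letter occurs.

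**Lemma 3.** *(a) If $z$ is at $q$ and the edge $a$ does not begin at $q$, then $z+\Delta_a$ is at no node.*

*(b) Start at a test of $c_k$, with $c_0=0$ and $c_k=c\ge0$. There is exactly one legal path which ends on its next arrival at an instruction. It has $4c+3$ edges, leaves the registers as it found them, and ends at the instruction prescribed by the program.*

*Proof.* (a) Let $a$ go from $q'$ to $q''$. If $z+\Delta_a$ were at $q'''$, we should have $2^q+2^{q''}=2^{q'}+2^{q'''}$. A sum of two powers of 2 determines its terms, so $q'=q$ or $q'=q''$. Both are excluded.

(b) If $c=0$, the first route in (9) is legal and has three edges. On the second route $c_0\ge1$ at $q_4$, so that $q_5$ cannot be entered. If $c\ge1$, the first route is illegal. On the second, the guards require each of the edges $q_3\to q_4$ and $q_6\to q_7$ to be used exactly $c$ times. The length is $1+(2c-1)+2+(2c-1)+2=4c+3$.

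We next attach weights to the edges and gains to the nodes. Let $\beta>0$ be a small rational number. Put $\omega(a)=\beta^5$ if $a$ is the edge of a subtraction instruction, and $\omega(a)=\beta$ for every other edge. Let $\omega(h)$ be the product over the letters of $h$. The function

$$\delta(x)=4(2^x-1)^2$$

vanishes at 0 and is at least 1 at every other integer. Define $\phi_q(z)$ by the following table.

| Node $q$ | $\phi_q$ |
|---|---|
| addition; subtraction | $1-\beta$; $\ 1-\beta^5$ |
| test of $c_k$ | $1-\beta^{4c_k+3}$ |
| accept; reject | $2$; $\ 1/2$ |
| $q_1$ and $q_5$; $\ q_8$ | $-\delta(c_0-c_k)$; $\ -\delta(c_0)$ |
| other auxiliary nodes | $0$ |
| $o_1$ and $o_2$; $\ o_3$ | $1$; $\ -\beta$ |

Note that $\phi_q\le2$ on all of $\mathbb Z^4$. We combine these functions into

$$\Phi(z)=2-\sum_q\big(2-\phi_q(z)\big)\prod_{q'\ne q}\frac{\delta(\tau-2^{q'})}{\delta(2^q-2^{q'})}-3\prod_q\delta(\tau-2^q). \tag{10}$$

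Every subtracted term is non-negative, and therefore

$$\Phi\le2\ \text{ everywhere},\qquad\Phi=\phi_q\ \text{ at the node } q,\qquad\Phi\le-1\ \text{ away from the nodes}. \tag{11}$$

Set $F(h)=\omega(h)\Phi(z(h))$ and $\varepsilon=1/(20|\mathcal E|)$. By an *exponential* we mean a function $\lambda(a_1\dots a_n)=\lambda(a_1)\cdots\lambda(a_n)$ on words over $\mathcal E$, with rational values $0<\lambda(a)<\varepsilon$.

**Lemma 4.** *If $\beta$ is small enough, then $\omega$ is an exponential and*

$$F=\sum_{j=1}^J\alpha_j\lambda_j, \tag{12}$$

*where the $\lambda_j$ are distinct exponentials and the $\alpha_j$ are non-zero rationals.*

*Proof.* Expand (10). The result is a rational linear combination of functions $2^{m(z)}$ and $2^{m(z)}\beta^{4c_k}$, $k=1,2$, where $m$ ranges over a finite set of integer linear forms independent of $\beta$. Evaluate such a function at $z(h)$ and multiply by $\omega(h)$. Appending a letter $a$ to $h$ then multiplies the result by a fixed positive rational.

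The factor $\beta^{4c_k}$ increases only on the edge of a subtraction instruction. It does so by $\beta^{-4}$, and that edge has weight $\beta^5$. Thus all the multipliers are at most $K\beta$, with $K\ge1$ independent of $\beta$. Take $K\beta<\varepsilon$ and collect like terms.

We assume from now on that $\beta$ is this small. Since $\Phi\le2$ and $\sum_a\omega(a)\le1/20$, the map

$$U\mapsto\Big[\Phi+\sum_a\omega(a)U(\cdot+\Delta_a)\Big]^+$$

is a contraction of the set of functions $\mathbb Z^4\to[0,3]$ in the supremum norm. Its fixed point is $u^+$, where

$$u(z)=\Phi(z)+\sum_a\omega(a)u^+(z+\Delta_a),\qquad\Phi\le u\le\Phi+\tfrac3{20}. \tag{13}$$

It follows that $u<0$ away from the nodes, and at any node whose guard fails. By Lemma 3(a), *at a node only legal steps contribute to the sum in* (13).

**Lemma 5.** *Let $z,z'$ be consecutive configurations in a computation of the program, regarded as positions with $c_0=0$. Then for some $0<\rho\le\beta$,*

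$$u(z)-1=\rho\,\big(u(z')-1\big). \tag{14}$$

*Proof.* We have $u(z')\ge\Phi(z')>0$. For an addition or subtraction, (14) is therefore just (13), with $\rho=\beta$ or $\beta^5$.

At an auxiliary node whose guard, if any, holds, we have $\Phi=0$. There $u$ is non-negative, and equals $\beta$ times the sum of $u^+$ over the legal steps. Substitute this relation into itself $n$ times. The paths which have not yet reached an instruction contribute at most $3\cdot20^{-n}$. Hence at such a position

$$u=\sum\beta^{\text{length of path}}\;u^+(\text{end of path}), \tag{15}$$

the sum being over the legal paths which end on first reaching an instruction. If $z$ is at a test, (13), (15) and Lemma 3(b) now give

$$u(z)=1-\beta^{4c_k+3}+\beta^{4c_k+3}u(z'),$$

which is (14).

Put $W(h)=\omega(h)u(z(h))$. We collect what will be needed about this function.

**Theorem 1.** *(i) For every word $h$ over $\mathcal E$,*

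$$W(h)=F(h)+\sum_{a\in\mathcal E}W^+(ha),\qquad W^+(h)\le3\varepsilon^{|h|}. \tag{16}$$

*If $h$ is a walk and $ha$ is not, then $W(ha)<0$.*

*(ii) $W>0$ at every proper prefix of $h_i$. Moreover $W(h_i)>0$ if $i\in S_+$, $W(h_i)<0$ if $i\in S_-$, and $W(h_i)=0$ otherwise.*

*(iii) Consider the words obtainable from $h_i'$ by appending letters one at a time, keeping $W>0$. They are finite in number if and only if $i\in S_+\cup S_-$.*

*Proof.* (i) This follows from (13) and Lemma 3(a).

(ii) A proper prefix of $h_i$ ends at $o_1$ or $o_2$, where $u\ge1$. Let $z_i=z(h_i')$, the initial configuration for input $i$. By (13),

$$u(z(h_i))=\beta\,\big(u(z_i)-1\big).$$

We have $u=2$ at acceptance and $u=1/2$ at rejection. If the computation halts, (14) shows that $u(z_i)-1$ is accordingly positive or negative. If it does not halt, (14) gives $|u(z_i)-1|\le2\beta^n$ for every $n$.

(iii) Along the path traced by the computation, $u>0$. A letter which leaves this path leads either to a position with $u<0$, or, by Lemma 3(b), to an auxiliary position for which the sum (15) is empty. The words in question therefore correspond to the initial segments of that path.

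## 4. The universal case

**Definition.** A finite problem is *universal* if $Y\supset\mathcal E$ and there is a constant $\kappa>0$ such that for every walk $h$,

$$P(h)>0,\qquad A(h)=\kappa W(h),\qquad A(hy)\le0\ \text{ whenever } hy \text{ is not a walk}.$$

This can be verified without solving the problem.

**Lemma 6.** *Suppose that $Y\supset\mathcal E$, and that $0<p_\theta(a)\le\varepsilon$ for all $\theta$ and all $a\in\mathcal E$. Let $\mathcal H$ be either the set of all words over $\mathcal E$ or the set of walks. Suppose that for some $\kappa>0$,*

$$f=\kappa F\ \text{ on }\mathcal H,\qquad A(hy)\le0\ \text{ for } h\in\mathcal H,\ hy\notin\mathcal H. \tag{17}$$

*Then $A=\kappa W$ on $\mathcal H$, and the problem is universal.*

*Proof.* By (5), (17) and Theorem 1(i), for $h\in\mathcal H$,

$$A(h)-\kappa W(h)=\sum_{a:\,ha\in\mathcal H}\big[A^+(ha)-\kappa W^+(ha)\big].$$

The number $D=\sup_{h\in\mathcal H}\varepsilon^{-|h|}\,|A^+(h)-\kappa W^+(h)|$ is finite, by (5) and (16). The last equation gives $D\le|\mathcal E|\varepsilon D=D/20$. Hence $D=0$ and $A=\kappa W$ on $\mathcal H$. The remaining requirement follows from (17) and Theorem 1(i).

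**Theorem 2.** *In a universal problem the following hold.*

*(a) No optimal rule is computable. Indeed, with any optimal rule as an oracle one can separate any two disjoint r.e. sets, and hence compute an optimal rule for any other finite problem.*

*(b) The histories which $s$ reaches and at which it continues form a complete r.e. set. The expected sample size $E(s)$ is not a computable real number.*

*(c) There is no computable function $N(n)$ such that, for every $n$, $\min(s_{N(n)},n)=\min(s,n)$ with probability one.*

*(d) No algorithm decides, for a given walk $h$, whether the minimal optimal rule of the conditional problem given $h$ stops at once. Nor does any algorithm decide whether that rule is bounded.*

*Proof.* (a) By Lemma 1 and Theorem 1(ii), an optimal rule continues at each proper prefix of $h_i$, and so reaches $h_i$ with positive probability. Thus $\psi(h_i)=0$ for $i\in S_+$, and $\psi(h_i)=1$ for $i\in S_-$. Approximating $\psi(h_i)$ within $1/4$ and comparing with $1/2$, we decide a set which separates $(S_+,S_-)$. The first two assertions follow from the facts recalled in Section 3. The third follows from Lemmas 1 and 2.

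(b) Let $C$ be the set in question. It is r.e. by Lemma 2, and $h_i\in C$ if and only if $i\in S_+$. Moreover $E(s)=\sum_{h\in C}P(h)$. If this number were computable, we could list $C$ until either $h_i$ appeared or the partial sum was found to exceed $E(s)-P(h_i)$. This would decide $S_+$.

(c) The rule $s_N$ is computed exactly by (3). Such a function would therefore make $C$ decidable.

(d) Given $h_i$, the rule stops at once if and only if $i\notin S_+$. Given $h_i'$, it is bounded if and only if $i\in S_+\cup S_-$, by Theorem 1(iii).

In the applications below, the conditional problem given a walk is the original problem with another rational a priori distribution. Thus in (d) the distributions $p_\theta$, the rewards and the cost are fixed, and the only input is $\pi$.

The exact ties in Theorem 1(ii) are essential. If the unit cost is replaced by $c>0$, then $A(h)$ is strictly decreasing in $c$ whenever $P(h)>0$. Outside a countable set of costs there are consequently no ties, and for a computable cost outside this set the argument of Lemma 2 computes $s$. Part (a), however, does not depend on how ties are broken. By Lemma 1, every computable rule takes a strictly inferior action with positive probability.

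It remains to show that universal problems exist. Throughout the following sections $\alpha_j,\lambda_j$ are as in (12), and $\Lambda_j=\sum_a\lambda_j(a)<1/20$.

## 5. An example

A seller holds an offer of 1. He may obtain further offers $y_1,y_2,\dots$ at unit cost, and keeps the best, so that

$$x_n=\max(1,y_1,\dots,y_n)-n. \tag{18}$$

If the distribution of the offers is known, this is the monotone case of [1, Section 5], and he stops on reaching a fixed level. Suppose instead that it is one of $p_1,\dots,p_J$.

Identify the letters of $\mathcal E$ with distinct rationals in $(0,1)$, and allow two further offers, $9/5$ and $13/5$. Put $p_j(a)=\lambda_j(a)$ for $a\in\mathcal E$. Divide the remaining probability $1-\Lambda_j$ between $13/5$ and $9/5$, in the ratio $9:1$ if $\alpha_j>0$, and $1:9$ if $\alpha_j<0$.

After either of the two high offers, $A\le0$ by (6). For a word $h$ over $\mathcal E$,

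$$f(h)=\sum_j\pi_j\mu_j\lambda_j(h), \tag{19}$$

where

$$\mu_j=\tfrac{38}{25}(1-\Lambda_j)-1\ \text{ if }\alpha_j>0,\qquad\mu_j=\tfrac{22}{25}(1-\Lambda_j)-1\ \text{ if }\alpha_j<0.$$

Since $\mu_j$ has the sign of $\alpha_j$, we may take

$$\pi_j=\kappa\,\alpha_j/\mu_j, \tag{20}$$

with $\kappa>0$ a normalizing constant. Then $f=\kappa F$, and Lemma 6 yields

**Theorem 3.** *There are finitely many distributions with positive rational probabilities on a common finite set of rational offers, and a rational a priori distribution on them, for which the problem (18) is universal. In particular, it has no computable optimal rule.*

## 6. Application to sequential tests

We turn to the problems (2) of Arrow, Blackwell and Girshick [2], in which the optimal rules are the Bayes sampling rules.

**Theorem 4.** *There is a universal problem, and hence a problem with no computable Bayes rule, of each of the following kinds. In each there are finitely many outcomes, all data are rational, and an observation costs one unit.*

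*(a) A test of $H_0:\theta\in\Theta_0$ against $H_1:\theta\in\Theta_1$, with $\Theta_0,\Theta_1$ finite, loss 4 for a wrong decision and 0 for a right one, and all $p_\theta(y)>0$.*

*(b) A choice among finitely many simple hypotheses, with loss 4 for a wrong decision and 0 for a right one.*

*(c) A problem with twelve parameter values and finitely many terminal decisions.*

*Proof of (a).* Let $\Theta_k=\{(j,k):1\le j\le J\}$ for $k=0,1$, and let $Y=\mathcal E\cup\{b_0,b_1\}$. Put

$$p_{j,k}(a)=\lambda_j(a),\qquad p_{j,k}(b_k)=\tfrac{19}{20}(1-\Lambda_j),\qquad p_{j,k}(b_{1-k})=\tfrac1{20}(1-\Lambda_j).$$

Give $(j,1)$ and $(j,0)$ the a priori probabilities $\vartheta_j\pi_j$ and $(1-\vartheta_j)\pi_j$, where $\vartheta_j=1/2$ if $\alpha_j>0$, and $\vartheta_j=1/4$ if $\alpha_j<0$.

After a word $h$ over $\mathcal E$, a best decision is $H_0$. After $hb_k$ it is $H_k$, since for each $j$ the conditional probability that $H_k$ is false is then at most $3/22$. As $4\cdot3/22<1$, we have $A(hb_k)\le0$ by (6).

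Substituting these decisions in (2) and (4), we obtain (19) with

$$\mu_j=4\vartheta_j-4\vartheta_j\Lambda_j-\tfrac15(1-\Lambda_j)-1=(1-\Lambda_j)\big(4\vartheta_j-\tfrac15\big)-1.$$

This has the sign of $\alpha_j$. Choose the $\pi_j$ by (20) and apply Lemma 6.

*Proof of (b).* Let $\Theta=\{1,\dots,J,\mathrm I,\mathrm{II}\}$. For $a\in\mathcal E$ put $p_j(a)=\lambda_j(a)$ and $p_{\mathrm I}(a)=p_{\mathrm{II}}(a)=\varepsilon$. Under II, and under each $j$ with $\alpha_j>0$, the remaining probability goes to a letter peculiar to that hypothesis. Under I and the other $j$ it goes to a common letter $b$.

Put $\mu_j=3-4\Lambda_j$ if $\alpha_j>0$, and $\mu_j=-1$ otherwise. Let $M=10\sum_j\alpha_j/\mu_j$. Give $j$, I and II the a priori probabilities $\kappa\alpha_j/\mu_j$, $\kappa M$ and $5\kappa M/14$, with $\kappa$ a normalizing constant.

After a word $h$ over $\mathcal E$, hypothesis I is the most probable. It remains so after $hb$, and the probability that it is false is then at most $2/19$. Every other letter outside $\mathcal E$ identifies the hypothesis. Thus $A(hy)\le0$ for $y\notin\mathcal E$, by (6). One more observation reduces the loss only when it is an identifying letter, so that

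$$f(h)=\kappa\sum_j\alpha_j\lambda_j(h)+\kappa\varepsilon^{|h|}\Big[-M+\frac{5M}{14}\Big(3-\frac4{20}\Big)\Big]=\kappa F(h).$$

Lemma 6 applies.

*Proof of (c).* The number $J$ is large because of the interpolation in (10). We now let the terminal decisions do this work.

Each $\phi_q$ is a linear combination $\sum_{j=1}^9\phi_{qj}\xi_j$, with $|\phi_{qj}|\le8$, of the nine functions

$$1,\quad\beta^{4c_1},\quad\beta^{4c_2},\quad\text{and}\quad2^x,\ 4^x\ \text{ for }\ x=c_0,\ c_0-c_1,\ c_0-c_2.$$

Let $\Theta=\{1,\dots,9,\mathrm I,\mathrm{II},\mathrm{III}\}$ and $Y=\mathcal E\cup\{b,b'\}$. On words over $\mathcal E$ define $p_j(h)=\omega(h)\xi_j(z(h))$. This is a product over the letters, with $p_j(a)\le4\beta$. Write $\tau_a$ for the first coordinate of $\Delta_a$, and put

$$p_{\mathrm I}(a)=p_{\mathrm{III}}(a)=\gamma,\qquad p_{\mathrm{II}}(a)=\gamma\,4^{\tau_a}.$$

Here $\gamma$ is a small positive rational, to be fixed last, and we take $\beta=\gamma/4$. The remaining probability goes to $b$ under I and II, and to $b'$ under the other ten hypotheses.

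Let the a priori weights of I, II and III be $1$, $4^{\tau_0}$ and $1$, where $\tau_0$ is the first coordinate of $z(\emptyset)$. Let each $j$ have weight $w$. We omit the normalizing constant, which multiplies $P,g,f,A$ alike. After a word $h$ over $\mathcal E$ whose position has first coordinate $\tau$, the weights of I, II, III and $j$ are

$$\gamma^{|h|},\qquad\gamma^{|h|}4^\tau,\qquad\gamma^{|h|},\qquad wp_j(h)\le w\gamma^{|h|}. \tag{21}$$

Let $T$ be the finite set of the numbers $2^q$ and $2^q+\tau_a$, for all nodes $q$ and edges $a$. Call the numbers $2^q$ *nodal*. There are two decisions $d_\sigma,d'_\sigma$ for each $\sigma\in T$, and one further decision $d''$, with the following losses.

| | I | II | III | $j$ |
|---|---|---|---|---|
| $d_\sigma$ | $1+\eta2^{\sigma}$ | $1+\eta2^{-\sigma}$ | $1+\zeta_\sigma$ | $\ell_{\sigma,j}$ |
| $d'_\sigma$ | $\eta2^{\sigma}$ | $\eta2^{-\sigma}$ | $H$ | $0$ |
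| $d''$ | $H$ | $H$ | $0$ | $0$ |

All the constants will be rational. Choose $\eta>0$ so that $\eta2^{|\sigma|}\le1$ on $T$. Since

$$2^\sigma+4^\tau2^{-\sigma}=2^{\tau+1}+2^{-\sigma}(2^\sigma-2^\tau)^2,$$

there is a number $0<\nu\le1$ such that

$$\eta\,(2^\sigma+4^\tau2^{-\sigma})\ge\eta2^{\tau+1}+4\nu\qquad(\sigma,\tau\in T,\ \sigma\ne\tau). \tag{22}$$

Put $m_\tau=2+4^\tau+\eta2^{\tau+1}$, $H=3+\max_Tm_\tau$, and $w=\nu/18$. For non-nodal $\sigma$ put $\zeta_\sigma=-\nu$ and $\ell_{\sigma,j}=1$. For nodal $\sigma$ these numbers will be determined below, subject to

$$|\zeta_\sigma|\le\nu,\qquad0\le\ell_{\sigma,j}\le2. \tag{23}$$

All losses then lie in $[0,H]$. The constants implied by $O(\gamma)$ below depend only on the graph and on $\eta$.

For every word $h$ over $\mathcal E$, the decision $d''$ has no loss after $hb'$, and each $d'_\sigma$ has loss at most 1 after $hb$. Hence

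$$g(hb')=0,\qquad A(hb')\le0,\qquad A(hb)\le0. \tag{24}$$

Suppose now that $z(h)$ has first coordinate $\tau\in T$. By (21)–(23), the weighted loss of $d_\tau$ is at most $\gamma^{|h|}(m_\tau+2\nu)$, while that of any other decision is at least $\gamma^{|h|}(m_\tau+3\nu)$. Therefore

$$-g(h)=\gamma^{|h|}(m_\tau+\zeta_\tau)+w\sum_j\ell_{\tau,j}\,p_j(h). \tag{25}$$

After $hb$ a best decision is one of the $d'_\sigma$. As $p_{\mathrm I}(b)$ and $p_{\mathrm{II}}(b)$ are $1-O(\gamma)$,

$$-g(hb)=\gamma^{|h|}\big(\eta2^{\tau+1}-e_\tau\big),\qquad e_\tau=O(\gamma), \tag{26}$$

where $e_\tau$ is rational and does not depend on the $\zeta$'s or $\ell$'s.

Let $h$ be a walk ending at $q$, so that $\tau=2^q$. Then (25) applies to $h$ and to every $ha$, and (4) becomes

$$f(h)=\gamma^{|h|}\Big\{\zeta_\tau+e_\tau-\gamma\sum_a\big(m_{\tau+\tau_a}+\zeta_{\tau+\tau_a}\big)\Big\}+w\sum_jp_j(h)\Big\{\ell_{\tau,j}-1-\sum_ap_j(a)\,\ell_{\tau+\tau_a,\,j}\Big\}.$$

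We require, for every node $q$, that the first brace be 0 and that the $j$-th brace in the sum be $\phi_{qj}/16$. These are ten square rational linear systems for the nodal values of $\zeta$ and $\ell$, each with matrix $I+O(\gamma)$. For small $\gamma$ they have solutions, with

$$\zeta_\tau=O(\gamma),\qquad\ell_{\tau,j}=1+\phi_{qj}/16+O(\gamma).$$

Thus (23) holds, and $f=(w/16)F$ on the walks.

Finally, let $h$ consist of a walk followed by a letter of $\mathcal E$, and suppose that $h$ is not a walk. Then $\tau\in T$, and $\tau$ is non-nodal by Lemma 3(a). Since $g\le0$, we find from (25) and (26) that

$$f(h)\le-g(h)+g(hb)-P(h)=\gamma^{|h|}(e_\tau-\nu).$$

By (5) and (24),

$$A(h)\le f(h)+H\sum_aP(ha)\le\gamma^{|h|}\big(O(\gamma)-\nu\big).$$

Fix $\gamma$ so small that this is negative, that the preceding requirements and that of Lemma 4 are met, and that all $p_\theta(a)\le\varepsilon$. Lemma 6 applies, with $\mathcal H$ the set of walks, and the theorem is proved.

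## 7. Application to the Gittins index

Consider two arms, of which the first always pays 0. The second pays independent amounts $y_1,y_2,\dots$ with a common distribution $p_j$, where $j$ has a priori distribution $\pi$. One arm is played at each stage, and the discount factor is $1/2$.

Let $V(h)$ be the optimal return when the second arm has shown the history $h$, and put

$$Q(h)=\sum_y\frac{P(hy)}{P(h)}\Big[y+\tfrac12V(hy)\Big].$$

Then $V=\max(V/2,\,Q)$ and $V\ge0$, so that $V=Q^+$. At the histories it reaches, an optimal policy must play the second arm when $Q>0$, and the first when $Q<0$.

The Gittins index [6] of the second arm is the supremum, over stopping times $1\le t\le\infty$, of the ratio of expected discounted reward to expected discounted time. The supremum of the numerators is $Q$, and the denominators lie between 1 and 2. Hence the index has the sign of $Q$.

**Theorem 5.** *There are finitely many rational distributions on a finite set of rational rewards, and a rational a priori distribution on them, for which this bandit has no computable optimal policy. For the same distributions, no algorithm decides from a rational a priori distribution whether the Gittins index is positive.*

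*Proof.* Identify $\mathcal E$ with a set of rationals in $(-1,1)$. For $1\le j\le J$ put $p_j(a)=2\lambda_j(a)$, and give the remaining probability $1-2\Lambda_j>9/10$ to the reward $\operatorname{sign}\alpha_j$. The mean $\bar y_j$ of $p_j$ then has the sign of $\alpha_j$.

After the reward $-1$ all possible means are negative, and $V=0$. After the reward $+1$ they are all positive, and $V$ is twice the a posteriori mean.

Put $A(h)=2^{-|h|}P(h)Q(h)$. For words over $\mathcal E$, the definition of $Q$ becomes

$$A(h)=\sum_j\pi_j\mu_j\lambda_j(h)+\sum_{a\in\mathcal E}A^+(ha),\qquad A^+(h)\le2\varepsilon^{|h|},$$

where $\mu_j=(2-2\Lambda_j)\bar y_j$ if $\alpha_j>0$, and $\mu_j=\bar y_j$ if $\alpha_j<0$. Choose $\pi$ by (20). The argument of Lemma 6 gives $A=\kappa W$.

By Theorem 1(ii), an optimal policy reaches every $h_i$ with positive probability, and its next action separates $(S_+,S_-)$. It is therefore not computable. Moreover, the index for the a posteriori distribution given $h_i$ is positive if and only if $i\in S_+$, which proves the second assertion.
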